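# Interpulse Gaps and Negative Image Equilibria in Spike-Timing Dependent Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random walk model of Williams, Leen and Roberts for plasticity in mormyrid electric fish joins successive sensory pulses end to end. For an alpha function postsynaptic potential and learning rule, of widths $\tau_E$ and $\tau_L$, stability for long pulses and dense inputs then requires $3-2\sqrt2<\tau_L/\tau_E<3+2\sqrt2$. We keep the alpha functions and restore the gap between pulses.

If $\tau_L\ge\tau_E$ and the target spike probability lies inside the range of a continuous, strictly increasing gain function, an explicit gap gives the nonlinear walk a unique, exponentially attracting equilibrium at every learning rate. This gap is independent of $\tau_E$ and of the pulse length, and $3.3\,\tau_L$ suffices for a target at midrange. For $\tau_L<\tau_E$ we prove the same with a gap growing linearly in the pulse length.

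For slow learning, long pulses and dense inputs, an exact negative image is linearly stable below the duty cycle $(4+2\sqrt2)\min(\tau_E,\tau_L)/(\tau_E+\tau_L)$ and unstable above it. In the successive limits of slow learning, long gaps and dense inputs, the ratios $3\pm2\sqrt2$ mark a transition in the variance of the potential about that image. Along a long pulse, away from its ends, the variance is asymptotically constant between these ratios, grows as a square root at them, and grows exponentially beyond them.

## I. Introduction

In spike-timing dependent plasticity (STDP), a synapse changes by an amount that depends on the interval between a presynaptic and a postsynaptic spike. In the electrosensory lateral line lobe (ELL) of mormyrid fish the function of this plasticity is known [1,2]. Each electric discharge produces a predictable sensory pulse. Plastic inputs, time-locked to the discharge, learn a negative image that cancels it.

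Stability of the negative image under the mean weight dynamics was studied by Roberts [3] and by Williams, Roberts and Leen [4]. Williams, Leen and Roberts [5] then treated the weights as a random walk. They computed its equilibrium moments, assuming that an equilibrium exists and is confined to the linear range of the gain function. For alpha functions, both the stability criterion of [4] and the positivity of the covariance in [5] lead to

$$3-2\sqrt2<\tau_L/\tau_E<3+2\sqrt2. \tag{1}$$

In [5] the intervals between pulses are deleted, on the grounds that the learning rule is much narrower than a pulse. The synapses then form a ring. In the present paper we ask what the deleted intervals do.

They turn out to matter even for very long pulses. Outside the interval (1), errors are amplified as they travel along the pulse. On a ring they return to be amplified again, whereas a gap attenuates them. For alpha functions we prove three results.

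1. When $\tau_L\ge\tau_E$ and the target spike probability is attainable, a gap independent of the pulse length gives the nonlinear walk a unique, attracting equilibrium.
2. For long pulses and dense inputs, linear stability of an exact negative image outside (1) needs a gap proportional to the pulse length. We find the sharp constant.
3. For slow learning, isolated pulses and dense inputs, the variance about that image is finite at every ratio $\tau_L/\tau_E$. We find its growth along the pulse.

The linear mechanisms have close precedents. Sensitivity of nonnormal spectra to boundary conditions is well established [6,7], and the exponential rescaling we use is the imaginary gauge transformation of Hatano and Nelson [8]. Spectral crossovers on lattice rings with an exponentially weak link are computed in [9,10]. Amplification of noise by convective or nonnormal dynamics is described in [11,12]. Control theory makes a parallel distinction between learning with and without a reset between trials [13]. We know of no earlier treatment of the gap in the present model. The main additional observation is that the rescaling also controls the nonlinear random walk, for which a much shorter gap is enough when $\tau_L\ge\tau_E$.

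Section II collects background facts. Sections III and IV set up the model and the basic estimate. Sections V, VI and VII treat existence, mean stability and variance in turn, and Section VIII gives examples.

## II. Drift Conditions, Equilibria, and Lyapunov Equations

Let $\mathcal P$ be the transition kernel of a random walk on $\mathbb R^N$ with bounded steps $\Delta w$. An *equilibrium* is an invariant probability distribution, and $\langle\cdot\rangle$ denotes an equilibrium average. The letters $c,c'$ denote positive constants that may change from line to line.

We use Harris' theorem in the following form, obtained by applying [14] to a power of $\mathcal P$. Suppose $V\ge1$ and $\mathcal PV\le rV+c$ with $r<1$. Suppose that for each $R$ there is an $n$ such that the laws $\mathcal P^n(w,\cdot)$ with $V(w)\le R$ dominate a common nonzero measure. Then there is exactly one equilibrium $\pi$, it has $\langle V\rangle<\infty$, and for some $r_1<1$,

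$$\|\mathcal P^n(w,\cdot)-\pi\|_{\rm TV}\le c'V(w)\,r_1^{\,n}. \tag{2}$$

In any equilibrium, an integrable function of $w$ has mean increment zero. Applying this to truncated coordinates and using dominated convergence gives $\langle\Delta w\rangle=0$.

Call a matrix $C$ *stable* if all its eigenvalues have positive real part. The Lyapunov equation $C\Sigma+\Sigma C^{\mathsf T}=D$ then has the unique solution

$$\Sigma=\int_0^\infty e^{-tC}De^{-tC^{\mathsf T}}dt, \tag{3}$$

which is continuous in $C$ and $D$. Stability of $C$ is the physicality condition of [5].

## III. Framework

We use the model of [5] with presynaptic spikes in only part of the cycle. A cycle has length $P=T+G$ and consists of a pulse $[0,T]$ followed by a gap of length $G$. Presynaptic cell $j$ spikes once per cycle, at time $x_j$, where $0\le x_1<\dots<x_N\le T$. The array is *regular* if $x_j=j\delta$ with $\delta=T/N$.

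The postsynaptic potential (PSP) and the magnitude of the depressive learning rule are the alpha functions

$$E(s)=se^{-s/\tau_E},\qquad L(s)=se^{-s/\tau_L}\qquad(s\ge0),$$

both zero for $s<0$. Their $P$-periodizations are $\mathring E$ and $\mathring L$. We choose the unit of time so that $\tau_E^{-1}+\tau_L^{-1}=2$. With $A(s)=se^{-s}1_{s\ge0}$,

$$E(s)=e^{-\gamma s}A(s),\qquad L(s)=e^{\gamma s}A(s),\qquad \gamma=\frac{\tau_L-\tau_E}{\tau_L+\tau_E}\in(-1,1).$$

The interval (1) is $|\gamma|<1/\sqrt2$.

Given a bounded measurable sensory input $\phi$, the potential is

$$U(x)=\phi(x)+\sum_jw_j\mathring E(x-x_j),\qquad 0\le x<P.$$

Each cycle has at most one postsynaptic spike, whose time has density $f(U(x))/P$. The gain $f:\mathbb R\to[0,1]$ is continuous and strictly increasing, with limits $f_\pm$ at $\pm\infty$. At learning rate $\lambda>0$, the step is

$$\Delta w_j=\begin{cases}\lambda[\alpha-\mathring L(x-x_j)],&\text{spike at }x,\\ \lambda\alpha,&\text{no spike.}\end{cases}\tag{4}$$

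Write $\alpha=p\tau_L^2/P$. Since $\int L=\tau_L^2$, the number $p$ is the *target* spike probability, at which potentiation balances depression.

In Sections VI and VII only, we assume that there is an *exact negative image*. This is a weight vector $w^*$ for which $U$ equals a constant $U_0$, with $f(U_0)=p$ and with a derivative $f'=f'(U_0)>0$. We then write $v=w-w^*$.

## IV. Weight Dynamics

With $F=f-p$, the mean step from $w$ is

$$m_j(w)=-\frac\lambda P\int_0^P\mathring L(x-x_j)F(U(x))\,dx. \tag{5}$$

Any two alpha functions are related by

$$e^{2\gamma x_j}L(x-x_j)=e^{2\gamma x}E(x-x_j).$$

We therefore use the inner product $(w,w')=\sum_je^{2\gamma x_j}w_jw_j'$ and its norm $\|w\|$. Define the response to one pulse, and two terms left over from earlier pulses:

$$u(x)=\sum_jw_jE(x-x_j),$$

$$u_E(x)=\sum_{n\ge1}u(x+nP),\qquad u_L(x)=\sum_{n\ge1}e^{2\gamma(x+nP)}u(x+nP).$$

Then $U=\phi+u+u_E$, and

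$$(w,m(w))=-\frac\lambda P\int_0^P\bigl[e^{2\gamma x}u+u_L\bigr]F(U)\,dx. \tag{6}$$

Without the leftover terms, the mean dynamics would be gradient descent on a convex function, for every $\gamma$. We now bound these terms by

$$I(w)=\int_0^\infty e^{2\gamma x}|u(x)|\,dx.$$

This is a norm on $\mathbb R^N$, because the functions $E(x-x_j)$ have distinct onsets.

After the pulse, $u(T+r)=l(r)e^{-r/\tau_E}$ with $l$ affine. Put $J=\int_0^\infty|l(r)|e^{-r/\tau_L}dr$, so that $e^{2\gamma T}J\le I$. Jensen's inequality gives $J\ge\tau_L|l(\tau_L)|$. The mean absolute deviation of a unit exponential variable about any point is at least $\ln2>2/3$, so also $J\ge\frac23\tau_L^2|l'|$.

Let $\tau_+=\max(\tau_E,\tau_L)$ and $\rho=\tau_+/\tau_L$. For $G\ge\tau_L$,

$$\begin{aligned}\int_G^\infty|l|e^{-r/\tau_+}dr&\le\tau_+e^{-G/\tau_+}\bigl[|l(\tau_L)|+(G-\tau_L+\tau_+)|l'|\bigr]\\&\le\tfrac32\rho^2(1+G/\tau_+)e^{-G/\tau_+}J.\end{aligned}$$

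Now $\int_0^P|u_L|\le\int_P^\infty e^{2\gamma x}|u|$. The same quantity bounds $\int_0^Pe^{2\gamma x}|u_E|$ if $\gamma\ge0$. If $\gamma<0$, we bound that integral by $\int_P^\infty|u|$ and use $-2\gamma=(\rho-1)/\tau_+$. In both cases,

$$\int_0^P|u_L|\,dx\le\epsilon I,\qquad\int_0^Pe^{2\gamma x}|u_E|\,dx\le\epsilon I, \tag{7}$$

where

$$\epsilon=\frac32\rho^2\Bigl(1+\frac G{\tau_+}\Bigr)\exp\frac{(\rho-1)T-G}{\tau_+}. \tag{8}$$

When $\tau_L\ge\tau_E$ we have $\rho=1$, and the pulse length drops out.

## V. Existence of the Equilibrium

If $p\notin(f_-,f_+)$, then $m_j$ has the same strict sign everywhere. This contradicts $\langle\Delta w\rangle=0$, so there is no equilibrium. Assume now that $f_-<p<f_+$, and put

$$F_*=\max(f_+-p,\,p-f_-),\qquad\theta=\min(f_+-p,\,p-f_-)/F_*.$$

We verify the two hypotheses of Harris' theorem when $4\epsilon<\theta$. This condition forces $G>\tau_+$, so Eq. (7) applies.

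### A. Return from Large Weights

Choose $\theta'\in(4\epsilon,\theta)$. Then $|F|\le F_*$, and $zF(z)\ge\theta'F_*|z|-c$ for all real $z$. Substituting $u=U-\phi-u_E$ gives

$$uF(U)\ge F_*\bigl(\theta'|u|-2|u_E|\bigr)-c.$$

The derivation of Eq. (7) also shows that $\int_0^Pe^{2\gamma x}|u|\ge(1-\epsilon)I$. The integral in Eq. (6) is therefore at least

$$F_*\bigl[\theta'(1-\epsilon)-3\epsilon\bigr]I-c\ \ge\ F_*(\theta'-4\epsilon)I-c.$$

Hence $(w,m(w))\le-c\|w\|+c'$. Since

$$\|w+\Delta w\|\le\|w\|+\frac{2(w,\Delta w)+\|\Delta w\|^2}{2\|w\|},$$

the mean increment of $\|w\|$ is below a negative constant outside a ball. The steps are bounded. A second order expansion therefore shows that $V=e^{\eta\|w\|}$ satisfies $\mathcal PV\le rV+c$ with $r<1$, for small $\eta>0$.

### B. Mixing on Bounded Sets

Let $\nu$ be the law of the step (4) when $f(U)$ is replaced by the constant $p$. It has mean zero. For $w$ in a bounded set, $f(U)$ is bounded away from $0$ and $1$, so the true step law dominates $c\nu$. It is thus enough to show that, for any ball about the origin, some convolution power of $\nu$ dominates a multiple of Lebesgue measure on that ball.

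The vectors $(\mathring L'(x-x_j))_j$, for $x\notin\{x_j\}$, span $\mathbb R^N$, because only the $j$th component jumps at $x_j$. Choose $N$ spike times at which they are independent. By the inverse function theorem, $\nu^{*N}$ dominates a multiple of Lebesgue measure on some small ball. Higher powers then do so on arbitrarily large balls, whose centers we must move back to the origin.

The law $\nu$ has mean zero and is not supported in a hyperplane. The convex hull $H$ of its support therefore contains a neighborhood of $0$. By Carathéodory's theorem and rounding of coefficients, every point of $nH$ is within a distance $R_0$, independent of $n$, of the support of $\nu^{*n}$. For large $n$, a further $n$ steps thus move any given center to within $R_0+1$ of the origin with positive probability. This proves the second hypothesis.

**Result 1.** *Let the array, the bounded input $\phi$ and the learning rate be arbitrary. If $p\notin(f_-,f_+)$, the walk (4) has no equilibrium. If $p\in(f_-,f_+)$ and $4\epsilon<\theta$, with $\epsilon$ given by Eq. (8), it has exactly one. This equilibrium has an exponential moment and attracts every initial state exponentially fast, in the sense of Eq. (2). For $\tau_L\ge\tau_E$ the gap condition is*

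$$6\,(1+G/\tau_L)\,e^{-G/\tau_L}<\theta. \tag{9}$$

It was conjectured in [5] that an equilibrium distribution is stable whenever it exists. Result 1 confirms this for alpha functions under the gap condition, with no linearization or confinement assumption.

## VI. Stability of the Mean

Near an exact negative image, Eq. (5) becomes

$$m=-\frac\lambda P\bigl[f'Cv+\mathcal R(v)\bigr],\qquad C_{ij}=\int_0^P\mathring L(x-x_i)\mathring E(x-x_j)\,dx. \tag{10}$$

Here $\|\mathcal R(v)\|\le\eta\|v\|+c_\eta\|v\|^2$ for every $\eta>0$. For slow learning, linear stability is decided by $C$. We fix the *duty cycle* $q=T/P\in(0,1)$, let $P$ grow, and show that stability is lost at

$$q_c=\frac{1-|\gamma|}{1-1/\sqrt2}=(4+2\sqrt2)\,\frac{\min(\tau_E,\tau_L)}{\tau_E+\tau_L}. \tag{11}$$

The autocorrelation of $A$ is $M(r)=\frac14(1+|r|)e^{-|r|}$, the decaying fundamental solution of $(1-\partial^2)^2$. Unfolding the periodizations gives

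$$C_{ij}=\sum_{n\in\mathbb Z}e^{-\gamma(x_i-x_j+nP)}M(x_i-x_j+nP).$$

Changing the sign of $\gamma$ transposes $C$, so we may take $\gamma\ge0$. For any $\beta$, conjugation by $\operatorname{diag}(e^{(\gamma-\beta)x_j})$ turns $C$ into the matrix with entries

$$\sum_nk_n(x_i-x_j),\qquad k_n(r)=e^{-\gamma nP-\beta r}M(r+nP). \tag{12}$$

### A. Low Duty Cycle

Suppose $q<q_c$. We can choose $\beta\in[0,\gamma]$ with $\beta<1/\sqrt2$ and $(1-\beta)q<1-\gamma$. The Fourier transform of $k_0$ is $1/\Gamma_\beta$, where $\Gamma_\beta(k)=[1-(\beta+ik)^2]^2$ and

$$\operatorname{Re}\Gamma_\beta(k)=\bigl[(k-\beta)^2+1-2\beta^2\bigr]\bigl[(k+\beta)^2+1-2\beta^2\bigr]. \tag{13}$$

Thus $\operatorname{Re}(1/\Gamma_\beta)\ge c(1+k^2)^{-2}$. For a real vector $v\ne0$, define $\psi\in L^2(\mathbb R)$ by $(1-\partial^2)\psi=\sum_jv_j\delta_{x_j}$. Plancherel's theorem gives

$$\sum_{i,j}v_iv_jk_0(x_i-x_j)\ge c\|\psi\|_2^2.$$

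For the other terms, take $G>2$. Let $\chi$ equal $1$ on $[0,T]$ and vanish outside $[-1,T+1]$, with four continuous derivatives bounded independently of $T$. For $n\ne0$, the kernel $\chi(x)\chi(y)k_n(x-y)$ avoids the singularity of $M$.

Move both operators $1-\partial^2$ onto this kernel and apply the Cauchy–Schwarz inequality. The quadratic form of $k_n$ is then bounded in absolute value by

$$c'|n|P^2\,e^{-(1\pm\gamma)|n|P+(1\pm\beta)T}\,\|\psi\|_2^2,$$

where the sign is that of $n$. By the choice of $\beta$, these coefficients have a sum tending to zero as $P\to\infty$, uniformly in the array. The matrix (12) then has positive definite symmetric part, so $C$ is stable.

### B. High Duty Cycle

Suppose $q_c<q<1$ and the array is regular. Put $\beta=0$ in Eq. (12). Regard $\delta$ times that matrix as an integral operator on $L^2(0,T)$ with a step function kernel. As $N\to\infty$ it converges in norm to the compact operator $\mathcal C$ with kernel $\sum_ne^{-\gamma nP}M(x-y+nP)$. Nonzero eigenvalues of a compact operator persist under such approximation, so it suffices to find one for $\mathcal C$ with negative real part.

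Let $S=[0,T]+P\mathbb Z$ and $Y=e^{\gamma P}$. Suppose $\psi\ne0$ solves

$$(1-\partial^2)^2\psi+\mu1_S\psi=0,\qquad\psi(x+P)=Y\psi(x). \tag{14}$$

Since $\gamma<1$, we have $\psi=-\mu M*(1_S\psi)$, and $-1/\mu$ is an eigenvalue of $\mathcal C$. We seek such a $\mu$ with $\operatorname{Re}\mu>0$.

Let $B_\mu$ be the companion matrix of $Q_\mu(t)=(1-t^2)^2+\mu$. Equation (14) is solvable when $Y$ is an eigenvalue of $\mathcal T=e^{GB_0}e^{TB_\mu}$. Since $\det\mathcal T=1$, this condition reads

$$Y^4-Y^3\operatorname{tr}\mathcal T+Y^2\operatorname{tr}(\wedge^2\mathcal T)-Y\operatorname{tr}\mathcal T^{-1}+1=0. \tag{15}$$

Write $\mu=-(1-z^2)^2$. The roots of $Q_\mu$ are $\pm z$ and $\pm\zeta$, with $\zeta=\sqrt{2-z^2}$. We work near

$$z_0=\beta_0(1+i),\qquad\beta_0=1-\frac{1-\gamma}q\in\Bigl(\frac1{\sqrt2},1\Bigr).$$

At $z_0$ we have $\operatorname{Re}\mu=4\beta_0^4-1>0$ and $0<\operatorname{Re}z<1<\operatorname{Re}\zeta$. Keeping the dominant part of each matrix exponential gives, uniformly near $z_0$ as $P\to\infty$,

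$$\begin{aligned}\operatorname{tr}\mathcal T&=Ge^{\zeta T+G}[c_1(z)+o(1)],\\ \operatorname{tr}(\wedge^2\mathcal T)&=e^{(z+\zeta)T+2G}[c_2(z)+o(1)],\\ \operatorname{tr}\mathcal T^{-1}&=O\bigl(G|e^{\zeta T+G}|\bigr).\end{aligned}$$

Each of $c_1,c_2$ is analytic and is the trace of a product of two rank one matrices.

To see that neither vanishes, identify $\mathbb C^4$ with the linear functionals on polynomials of degree at most three. For a root $\xi$ of $Q_\mu$, the right eigenvector of $B_\mu$ is evaluation at $\xi$, and the left eigenvector is $Q_\mu(t)/(t-\xi)$. Hence $c_1$ is a nonzero multiple of $Q_0(\zeta)Q_\mu(1)=-\mu^2$.

Next, $c_2\ne0$ if the growing plane of each of $B_0,B_\mu$ is transverse to the decaying plane of the other. Each plane consists of the functionals that annihilate the multiples of a quadratic. The two quadratics in each pair are coprime, so their multiples span all cubics, and transversality follows.

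Dividing the left side of Eq. (15) by $Y^3Ge^{\zeta T+G}$, and using $\gamma P=\beta_0T+G$, we obtain

$$-c_1(z)+[c_2(z)+o(1)]\,G^{-1}e^{(z-\beta_0)T}+o(1).$$

The solutions of $G^{-1}e^{(z-\beta_0)T}=c_1(z_0)/c_2(z_0)$ are spaced by $2\pi i/T$, and their real part tends to $\beta_0$. Choose among them $z_P\to z_0$, and put $z=z_P+t/T$. The expression converges uniformly on $|t|\le1$ to $c_1(z_0)(e^t-1)$. By Hurwitz's theorem it has a zero for all large $P$, and at that zero $\operatorname{Re}\mu>0$.

**Result 2.** *Fix $\tau_E$, $\tau_L$ and $q\in(0,1)$, and let $q_c$ be given by Eq. (11). If $q<q_c$, then for all large $P$ the matrix $C$ is stable for every array. If $q>q_c$, then for all large $P$ and all regular arrays with $N\ge N_0(P)$, it has an eigenvalue with negative real part.*

The interval (1) is exactly the set of ratios for which $q_c>1$.

### C. Equilibria with an Unstable Negative Image

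Take $\tau_L/\tau_E>3+2\sqrt2$ and $q_c<q<1$, with $P$ and then $N$ large. Results 1 and 2 both apply. The walk has an attracting equilibrium with all moments finite, although the negative image is unstable. The link between finite covariance and mean stability, derived in [5] under confinement, therefore fails without that assumption.

In this regime the mean square error is not of order $\lambda$:

$$\langle\|v\|^2\rangle/\lambda\to\infty\qquad(\lambda\to0). \tag{16}$$

To see this, suppose the ratio is bounded along a sequence. Let $\xi^{\mathsf T}C=\Lambda\xi^{\mathsf T}$ with $\xi\ne0$ and $\operatorname{Re}\Lambda<0$, and put $Z=\xi^{\mathsf T}v/\sqrt\lambda$. Consider the mean increment of the convex function $\sqrt{1+|Z|^2}$.

By Eq. (10), its first order part is a nonnegative term plus $o(\lambda)$, since $\langle\|\mathcal R\|\rangle=o(\sqrt\lambda)$. The remainder is nonnegative by convexity. With probability bounded below, $Z$ lies in a fixed disk and $|\Delta Z|\ge c\sqrt\lambda$, because the steps span $\mathbb R^N$. The remainder thus has mean at least $c\lambda$. The mean increment is positive for small $\lambda$, which is impossible in equilibrium.

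## VII. Equilibrium Variance

We now find the variance of $U(x)$ for isolated pulses. With $p$ fixed, we let $\lambda\to0$, then $G\to\infty$, then $N\to\infty$. The result is an integral of a response function, whose behavior for long pulses can be computed.

### A. Slow Learning and Long Gaps

Limits of this kind are standard in stochastic approximation [15]. We include the argument because we need convergence of moments.

Fix the array, and form $u,u_E,u_L$ from $v$ in place of $w$. Then $U=U_0+\tilde u$ with $\tilde u=u+u_E$, and

$$(v,m)=-\frac\lambda P\int_0^P\bigl[e^{2\gamma x}\tilde u+(u_L-e^{2\gamma x}u_E)\bigr]F(U_0+\tilde u)\,dx.$$

The function $F(U_0+z)$ has the sign of $z$, and its size is comparable to $\min(|z|,1)$. Uniformly for large $G$, we have $\sup|\tilde u|\le c'\|v\|$ and $\int_0^{T+1}|\tilde u|\ge c\|v\|$. The first term therefore contributes at least $c\min(\|v\|^2,\|v\|)$ to the integral. By Eq. (7), the second contributes at most $c'\epsilon\min(\|v\|^2,\|v\|)$ in absolute value. Thus, for each sufficiently large $G$,

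$$(v,m)\le-c\lambda\min(\|v\|^2,\|v\|).$$

Letting $v\to0$ shows that $C$ is stable.

Result 1 gives an equilibrium with all moments finite. Put $R=\|v\|$. Stationarity of $R^{2k}$ gives

$$\langle R^{2k-2}\min(R^2,R)\rangle\le c\lambda\langle R^{2k-2}\rangle+c\lambda^{2k-1}.$$

For small $\lambda$, the contribution of $R^2\ge2c\lambda$ to the first term on the right is at most half the left side. The left side is therefore $O(\lambda^k)$. Adding the cases $k=2$ and $k=3$ gives $\langle R^4\rangle=O(\lambda^2)$.

It follows that $\langle\|\mathcal R\|\rangle=o(\sqrt\lambda)$ and $\langle R\|\mathcal R\|\rangle=o(\lambda)$. Stationarity of $v$ now gives $\langle v\rangle=o(\sqrt\lambda)$. Stationarity of $vv^{\mathsf T}$ then gives $\operatorname{cov}w/\lambda\to(p/f')\Sigma$, where

$$C\Sigma+\Sigma C^{\mathsf T}=D,\qquad D_{ij}=\int_0^P\mathring L(x-x_i)\mathring L(x-x_j)\,dx-\frac{p\tau_L^4}P.$$

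As $G\to\infty$,

$$C_{ij}\to e^{-\gamma x_i}M(x_i-x_j)e^{\gamma x_j},\qquad D_{ij}\to\int_0^\infty L(y-x_i)L(y-x_j)\,dy. \tag{17}$$

The limit of $C$ is similar to a positive definite Gram matrix. Hence $\Sigma$ has a finite limit for every $\gamma$.

### B. Dense Spacing Limit

For regular arrays and $0<x<T$, define

$$\sigma_T^2(x)=\lim_{N\to\infty}\lim_{G\to\infty}\lim_{\lambda\to0}\frac{f'\delta}{p\lambda}\operatorname{var}U(x). \tag{18}$$

To evaluate the outer limit, introduce the nonnegative operators on $L^2(0,\infty)$ with kernels

$$K_N(x,y)=\delta\sum_jA(x-x_j)A(y-x_j),\qquad K(x,y)=\int_0^TA(x-z)A(y-z)\,dz.$$

Put $h^N_t=e^{-tK_N}K_N(x,\cdot)$ and $h_t=e^{-tK}K(x,\cdot)$. By Eqs. (3) and (17), the two inner limits in Eq. (18) give

$$\int_0^\infty dt\int_0^\infty e^{2\gamma(y-x)}h^N_t(y)^2\,dy.$$

Convergence of Riemann sums gives $h^N_t\to h_t$ in $L^2$ for each $t$. For any bounded injective operator $\mathcal A$, the spectral theorem gives

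$$\int_0^\infty\|\mathcal Ae^{-t\mathcal A^*\mathcal A}\psi\|^2dt=\tfrac12\|\psi\|^2.$$

Apply this to convolution with $A$, acting on weights or on weight densities. We find

$$\int_0^\infty\|h_t^N\|_2^2\,dt=\tfrac12K_N(x,x)\to\tfrac12K(x,x)=\int_0^\infty\|h_t\|_2^2\,dt.$$

Convergence for each $t$, together with convergence of norms, implies $h^N\to h$ in $L^2(dt\,dy)$. For $y>T$ all these functions are affine multiples of $e^{-y}$. On that class the weighted norm is bounded by a constant times the unweighted one, so the limit (18) exists.

Plancherel's theorem in $t$ now gives

$$\sigma_T^2(x)=\int_0^\infty e^{2\gamma(y-x)}\Theta(y)\,dy,\qquad\Theta(y)=\frac1\pi\int_0^\infty|g(y)|^2\,d\omega, \tag{19}$$

where $g=(i\omega+K)^{-1}K(x,\cdot)$. The function $\Theta$ does not depend on $\gamma$. The question is therefore whether it decays fast enough to offset the exponential factor.

### C. The Response Function

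Put $\mu=1/(i\omega)$, so that $g=\mu[K(x,\cdot)-Kg]$. Then $g=A*(1_{[0,T]}W)$, where

$$W(z)=\mu\Bigl[A(x-z)-\int A(y-z)g(y)\,dy\Bigr].$$

Thus $(1+\partial)^2g=1_{[0,T]}W$ and $(1-\partial)^2W=\mu(\delta_x-g)$. Beyond $T$, the operator $(1+\partial)^2$ annihilates $g$, and hence also $W$. Since $W$ is $C^3$ near $T$, we obtain

$$(1-\partial^2)^2g+\mu g=\mu\delta_x\quad\text{on }(0,T),$$

$$g(0)=g'(0)=0,\qquad(1+\partial)^4g(T^-)=\partial(1+\partial)^4g(T^-)=0. \tag{20}$$

The characteristic roots are $\pm z_1,\pm z_2$, where $z_{1,2}^2=1\mp\omega^{-1/2}e^{i\pi/4}$ and $\operatorname{Re}z_j>0$. Note that $\operatorname{Re}z_2\ge1$. With $s=|y-x|$, the decaying solution on the whole line is

$$g_\infty=\frac{\mu}{z_2^2-z_1^2}\Bigl[\frac{e^{-z_1s}}{2z_1}-\frac{e^{-z_2s}}{2z_2}\Bigr]. \tag{21}$$

Writing $z_1=\xi-i\xi'$, we have $2\xi\xi'=(2\omega)^{-1/2}$ and $\xi^2-\xi'^2=1-(2\omega)^{-1/2}$. Adding these gives

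$$2\xi^2=1+(\xi-\xi')^2.$$

Thus $\operatorname{Re}z_1\ge1/\sqrt2$, with equality only at $\omega=\frac12$. Near that frequency,

$$2\operatorname{Re}z_1=\sqrt2+\frac{(\omega-\frac12)^2}{2\sqrt2}+O\bigl(|\omega-\tfrac12|^3\bigr). \tag{22}$$

We next bound the effect of the boundaries, uniformly in $\omega$. Put

$$\ell=1+|\mu|^{1/4},\qquad a=|\mu|\ell^{-3},\qquad b=\min\bigl(\operatorname{Re}z_1,\tfrac45\operatorname{Re}z_2\bigr)\ge1/\sqrt2.$$

Away from $x$, the vector $\Psi=(g,g'/\ell,g''/\ell^2,g'''/\ell^3)$ satisfies $\Psi'=\ell B\Psi$. Here $B$ is the companion matrix of $(\eta^2-t^2)^2-i(1-\eta)^4$, with $\eta=1/\ell$. At $x$, the vector $\Psi$ has a jump of size $a$.

For $\eta$ in the compact interval $[0,1]$, this polynomial has no root on the imaginary axis. The projections $\Pi_\pm$ onto the growing and decaying planes of $B$ are therefore bounded, and $b$ is comparable to $\ell$. On the growing plane,

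$$e^{-s\ell B}=e^{-z_1s}-(\ell B-z_1)\int_0^se^{-z_1(s-t)-z_2t}\,dt.$$

The integral is at most $5e^{-bs}/\operatorname{Re}z_2$ in modulus. The decaying plane is treated in the same way, so $\|e^{\mp s\ell B}\Pi_\pm\|\le ce^{-bs}$ for $s\ge0$. In particular, the vector $\Psi_\infty$ belonging to $g_\infty$ obeys $|\Psi_\infty(y)|\le cae^{-b|y-x|}$.

The difference of the two solutions has no jump, so

$$\Psi(y)-\Psi_\infty(y)=e^{y\ell B}\Phi_-+e^{-(T-y)\ell B}\Phi_+,$$

with $\Phi_\pm$ in the range of $\Pi_\pm$. Each plane corresponds to the solutions of a second order equation, so a vector in it is determined by its first two components. Also, $(\eta+B)^4$ is invertible on the growing plane. By compactness in $\eta$, the boundary conditions (20) give

$$|\Phi_-|\le c\bigl(ae^{-bx}+e^{-bT}|\Phi_+|\bigr),\qquad|\Phi_+|\le c\bigl(ae^{-b(T-x)}+e^{-bT}|\Phi_-|\bigr).$$

For $T$ above an absolute constant, substituting each inequality into the other yields

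$$|\Psi(y)-\Psi_\infty(y)|\le ca\bigl[e^{-b(x+y)}+e^{-b(2T-x-y)}\bigr],\qquad0\le y\le T. \tag{23}$$

### D. Variance Along the Pulse

Let $\Xi(s)=(1+s)^{-1/2}e^{-\sqrt2s}$. The function $a^2$ is comparable to $\min(\omega^{-1/2},\omega^{-2})$, and so is integrable. The rate $b$ equals $\operatorname{Re}z_1$ near $\omega=\frac12$, and is bounded away from $1/\sqrt2$ elsewhere. Laplace's method with Eq. (22) therefore gives $\int a^2e^{-2bs}d\omega=O(\Xi(s))$. For $s\ge1$ this remains true with an extra factor $\ell^2$ in the integrand.

At $\omega=\frac12$, the coefficient of $e^{-z_1s}$ in Eq. (21) has squared modulus $1/8$. The same method gives

$$\Theta_\infty(s):=\frac1\pi\int_0^\infty|g_\infty|^2d\omega\sim\frac{2^{-9/4}}{\sqrt{\pi s}}\,e^{-\sqrt2s}\qquad(s\to\infty). \tag{24}$$

By Eq. (23), $\Theta(y)=O(\Xi(s))$ throughout $[0,T]$, and

$$\Theta(y)=\Theta_\infty(s)+O\bigl(e^{-\sqrt2R}\,\Xi(s)\bigr)\qquad\text{for }x,y\in[R,T-R]. \tag{25}$$

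For $y>T$ we have $|g(y)|\le c\,\ell a\,e^{-b(T-x)}(1+y-T)e^{-(y-T)}$. This region therefore contributes $O\bigl(e^{2\gamma(T-x)}\Xi(T-x)\bigr)$ to Eq. (19), when $T-x\ge1$.

Define

$$\kappa=|\gamma|-\frac1{\sqrt2},\qquad d=\begin{cases}T-x,&\tau_L\ge\tau_E,\\ x,&\tau_L<\tau_E.\end{cases}$$

The factor $e^{2\gamma(y-x)}$ equals $e^{2|\gamma|s}$ on one side of $x$. We call this the upstream side, and its length within the pulse is $d$. The other side contributes $O(1)$ to Eq. (19). Now let $x$ and $T-x$ tend to infinity.

If $\kappa<0$, dominated convergence replaces $\Theta$ by $\Theta_\infty$ on the whole line. The Fourier transform of $e^{\gamma(y-x)}g_\infty$ in $y-x$ is $1/(1+i\omega\Gamma_{-\gamma})$. Applying Plancherel's theorem and integrating over $\omega$ gives the limit

$$\frac1{4\pi}\int_{-\infty}^\infty\frac{dk}{\operatorname{Re}\Gamma_\gamma(k)}=\frac1{4\pi}\int_{-\infty}^\infty\frac{dk}{k^4+(2-6\gamma^2)k^2+(1-\gamma^2)^2}. \tag{26}$$

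The last integral equals $\pi/[(1-\gamma^2)\sqrt{4-8\gamma^2}]$.

If $\kappa=0$, Eqs. (24) and (25) show that upstream points with $s\le d-R$ contribute

$$\bigl[2^{-5/4}\pi^{-1/2}+O(e^{-\sqrt2R})+o(1)\bigr]\sqrt d.$$

For fixed $R$ the remaining points contribute $O(1)$. We then let $R\to\infty$.

If $\kappa>0$, the upper bounds give $O(d^{-1/2}e^{2\kappa d})$. For a matching lower bound, fix $R$ so large that the error in Eq. (25) is at most half the main term for large $s$. Then integrate over $d-R-1\le s\le d-R$.

**Result 3.** *Assume an exact negative image and regular arrays. The iterated limit (18) exists and is finite for every $\tau_L/\tau_E$. As $x\to\infty$ and $T-x\to\infty$,*

$$\begin{aligned}\sigma_T^2(x)&\to\frac1{8(1-\gamma^2)\sqrt{1-2\gamma^2}}&&\text{if }|\gamma|<1/\sqrt2,\\ \sigma_T^2(x)&\sim2^{-5/4}\sqrt{d/\pi}&&\text{if }|\gamma|=1/\sqrt2,\\ \sigma_T^2(x)&\asymp d^{-1/2}e^{2\kappa d}&&\text{if }|\gamma|>1/\sqrt2.\end{aligned}$$

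*Here $\asymp$ means that the ratio lies between two positive constants depending only on $\gamma$.*

Up to normalization, Eq. (26) is the long period limit of the variance found on the ring in [5]. Inside the interval (1), concatenation thus gives the correct variance in the interior of a long pulse.

## VIII. Examples

For a target at the midpoint of the gain's range, $\theta=1$, and Eq. (9) holds whenever $G\ge3.3\,\tau_L$. With the value $\tau_L\approx40$ ms quoted in [5], this is a gap of 132 ms. It works for any pulse length and any $\tau_E\le\tau_L$. The quoted value $\tau_E\approx20$ ms gives $\gamma=1/3$, which lies inside the interval (1).

If gap and pulse have equal length, Result 2 widens the stable range for long pulses to $\max(\tau_E,\tau_L)/\min(\tau_E,\tau_L)<7+4\sqrt2\approx12.7$. The corresponding bound without a gap is about $5.8$.

In physical units, the growth rate of the variance is

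$$2\kappa=\Bigl|\frac1{\tau_E}-\frac1{\tau_L}\Bigr|-\frac1{\sqrt2}\Bigl(\frac1{\tau_E}+\frac1{\tau_L}\Bigr).$$

For $\tau_L=10\,\tau_E$ we find $q_c\approx0.62$ and $2\kappa\approx1.22/\tau_L$. The direction of growth identifies the mismatch. A learning rule much wider than the PSP makes the image noisier toward the beginning of the pulse, and a much narrower one makes it noisier toward the end.

## IX. Summary

For alpha functions, restoring the interpulse gap separates three properties of the walk that the analysis on a ring ties together.

When $\tau_L\ge\tau_E$ and the target is attainable, a gap independent of the pulse length ensures a unique, attracting equilibrium. Linear stability of an exact negative image, for long pulses and dense inputs, is governed by the duty cycle. The ratios $3\pm2\sqrt2$ retain their importance for isolated pulses, where they separate bounded from exponentially growing variance in the slow learning, dense spacing limit.

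Several questions remain open. We do not know whether a gap independent of $T$ suffices for existence when $\tau_L<\tau_E$. We have not treated variable gaps or the critical case $q=q_c$. Result 3 concerns the leading order in $\lambda$ at fixed $T$, so it does not describe how the gain saturates the amplified fluctuations at a fixed learning rate.

## References

[1] C. C. Bell, V. Z. Han, Y. Sugawara, and K. Grant, Nature **387**, 278 (1997).

[2] P. D. Roberts and C. C. Bell, J. Comput. Neurosci. **9**, 67 (2000).

[3] P. D. Roberts, Phys. Rev. E **62**, 4077 (2000).

[4] A. Williams, P. D. Roberts, and T. K. Leen, *Stability of negative image equilibria in spike-timing dependent plasticity*, arXiv:physics/0304062.

[5] A. Williams, T. K. Leen, and P. D. Roberts, *Random walks for spike-timing dependent plasticity*, arXiv:q-bio/0312038.

[6] L. Reichel and L. N. Trefethen, Linear Algebra Appl. **162–164**, 153 (1992).

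[7] B. Sandstede and A. Scheel, Physica D **145**, 233 (2000).

[8] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[9] R. Koch and J. C. Budich, *Bulk-boundary correspondence in non-Hermitian systems: stability analysis for generalized boundary conditions*, arXiv:1912.07687.

[10] E. Edvardsson and E. Ardonne, *Sensitivity of non-Hermitian systems*, arXiv:2206.08976.

[11] R. J. Deissler, J. Stat. Phys. **40**, 371 (1985).

[12] T. Biancalani, F. Jafarpour, and N. Goldenfeld, *Giant amplification of noise in fluctuation-induced pattern formation*, arXiv:1606.04916.

[13] S. Songschon and R. W. Longman, Int. J. Appl. Math. Comput. Sci. **13**, 169 (2003).

[14] M. Hairer and J. C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, in Seminar on Stochastic Analysis, Random Fields and Applications VI (Birkhäuser, 2011).

[15] H. J. Kushner and H. Huang, SIAM J. Control Optim. **19**, 87 (1981).
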